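# A Short Proof of the PTAS for the k-Consensus Structures Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given $n$ sequences of $\ell$ points in 3D space, the $k$-consensus structures problem asks for $k$ sequences that minimize the total squared distance, up to rotation and translation, from each input to the nearest of them. Li, Ng and Zhang gave a polynomial-time approximation scheme (PTAS) for fixed $k$, based on discretizing the rotations. We give a short, self-contained proof that replaces the rotations by arbitrary $3\times3$ matrices and rounds once in the resulting linear space. For fixed $k$ and $0<\epsilon<1$, the algorithm finds a $(1+\epsilon)$-approximation with $O(\ell\, n^{k(\lceil 5/(4\epsilon)\rceil+2)+1})$ operations on real numbers, whatever the diameter of the input. For fixed $k$, the same construction gives a PTAS for the min-max version of the problem.

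**Keywords:** Clustering 3D point sequences; squared Euclidean distance; candidate centers; polynomial-time approximation scheme.

## 1. Introduction

This paper concerns the analogue of $k$-means clustering for sequences of 3D points, such as protein fragments, that may be freely rotated and translated. If the right rotations were known, the best center of a cluster would be its average. The difficulty is that the rotations depend on the center.

Li, Ng and Zhang [1, Theorem 4], building on Qian et al. [2], give a $(1+\epsilon)$-approximation with running time

$$O\Big(n^2\ell+kn^{k+1}+k\ell\big(\tfrac2\epsilon+n\lambda\big)(n\lambda)^{2k/\epsilon}\Big),\qquad \lambda=(n\ell d)^3, \tag{1}$$

where $d$ is a constant bounding the diameter of each input. They average small samples under all rotations from a grid of angles, which causes an additive error. To make this error relative, they develop a separate 4-approximation, using the triangle inequality for the root mean square distance, and refine the grid according to its value. The refined grid grows as the optimal cost tends to zero, a dependence that (1) does not display.

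Our proof rests on one observation. However $r$ given inputs are rotated, their average lies in a linear space of dimension at most $9r$ that can be computed *without knowing the rotations*. It suffices to search a cubic grid in that space. No grid of angles, perturbation estimate for rotations, or preliminary approximation algorithm is needed. The running time is within (1), under the normalization $d\ge1$, and depends on neither $d$ nor the optimal cost.

The other ingredients are familiar from Euclidean clustering. Approximating a mean by the mean of a small sample is due to Inaba, Katoh and Imai [3] and is also the basis of [1, 2]. We use the greedy form of this argument, associated with Maurey, Jones and Barron (see [4]). Searching a grid in the span of a few input points appears in Bădoiu, Har-Peled and Indyk [5], and for sums of squares in Shenmaier [6]. Lists of candidate centers go back to Matoušek [7]; see [8] for a recent construction in high dimension. For data given up to symmetries, Ding, Berezney and Xu [9] study a related prototype problem, and Mixon, Needham and Willey [10] develop relaxations and optimality certificates for a single center.

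## 2. Preliminaries

A *structural fragment* is a $3\times\ell$ real matrix, whose columns are its points. We use the Frobenius inner product and norm, and write $[n]=\{1,\dots,n\}$. The distance $MS(f,g)$ is the least value of $\|f'-g\|^2$ over all rotated and translated copies $f'$ of $f$, and $RMS=\sqrt{MS}$.

> **$k$-Consensus Structural Fragments Problem**
>
> **Input:** fragments $f_1,\dots,f_n$ and an integer $k$ with $1\le k<n$.
>
> **Output:** a set $G$ of at most $k$ fragments minimizing $\mathrm{cost}(G)=\sum_{i=1}^n\min_{g\in G}MS(f_i,g)$.

Translating a fragment does not affect $MS$. We therefore take all inputs and centers in the linear space $V$ of fragments whose columns sum to zero. This space is closed under left multiplication by $3\times3$ matrices. For $f,g\in V$, translating $Rf$ by $\tau$ adds $\ell\|\tau\|^2$ to $\|Rf-g\|^2$, so

$$MS(f,g)=\min_{R\in SO(3)}\|Rf-g\|^2 .$$

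As in [1], we count operations on real numbers, including square roots, and use the closed-form solution [11] that evaluates $MS(f,g)$ in $O(\ell)$ time. This is the only outside result we need.

For a nonempty $A\subseteq[n]$, let $\operatorname{avg}$ denote the average over $i\in A$, and put

$$c_A(y)=\operatorname{avg}MS(f_i,y).$$

The function $c_A$ is continuous and tends to infinity with $\|y\|$, so it attains its minimum on $V$.

## 3. A PTAS for k-Consensus Structural Fragments

We begin with the standard fact that an optimal center is the mean of the inputs aligned to it.

**Lemma 1** *Let $\mu$ minimize $c_A$, and write $c_A(\mu)=\sigma^2$ with $\sigma\ge0$. For $i\in A$, let $x_i=R_if_i$ be a rotated copy of $f_i$ nearest to $\mu$. Then for all $y\in V$,*

$$\sigma^2\;\le\;c_A(y)\;\le\;\operatorname{avg}\|x_i-y\|^2\;=\;\sigma^2+\|y-\mu\|^2. \tag{2}$$

PROOF. The inequalities hold by definition, and both are equalities at $y=\mu$. Thus $\mu$ minimizes $\operatorname{avg}\|x_i-y\|^2$, which means that $\mu=\operatorname{avg}x_i$. The cross term therefore vanishes when we expand $\operatorname{avg}\|(x_i-\mu)-(y-\mu)\|^2$. ∎

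### 3.1. A Grid in the Span of a Sample

Fix an integer $r\ge1$. For each tuple $(i_1,\dots,i_r)\in[n]^r$, choose an orthonormal basis $e_1,\dots,e_m$ of the linear space

$$W=\{M_1f_{i_1}+\dots+M_rf_{i_r}\;:\;M_1,\dots,M_r\in\mathbb R^{3\times3}\}\subseteq V .$$

Note that $m\le 9r$. The *candidate list* $L_r$ consists of the fragments

$$f_{i_1}+\frac{s}{6r}\sum_{p=1}^m z_pe_p,\qquad s=\frac{RMS(f_{i_1},f_b)}{j}, \tag{3}$$

taken over all such tuples, all $b,j\in[n]$, and all integers $z_p$ with $|z_p|\le6r$.

**Lemma 2** *For every nonempty $A\subseteq[n]$, some $g\in L_r$ satisfies $c_A(g)\le\big(1+\frac5{4r}\big)\min c_A$.*

PROOF. Take $\mu$, $\sigma$ and $x_i$ as in Lemma 1. By (2), it is enough to find $g\in L_r$ with $\|g-\mu\|^2\le5\sigma^2/(4r)$.

*Step 1: the sample.* The equality in (2), at $y=\mu-u$, reads

$$\operatorname{avg}\|u+(x_i-\mu)\|^2=\|u\|^2+\sigma^2 .$$

So to any $u\in V$ we can add some $x_i-\mu$ while raising its squared norm by at most $\sigma^2$. Doing this $r$ times from $u=0$ gives $i_1,\dots,i_r\in A$. With $a=i_1$ and $\bar x=\frac1r\sum_t x_{i_t}$, the first and last of the partial sums give

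$$\|x_a-\mu\|\le\sigma,\qquad\|\bar x-\mu\|^2\le\sigma^2/r. \tag{4}$$

Applying $R_a^{-1}$ to $\mu$ and to every $x_i$, we may assume that $x_a=f_a$. If $\sigma=0$, then $\mu=f_a\in L_r$ and we are done, so let $\sigma>0$.

*Step 2: the scale.* By (2) and (4),

$$\sigma^2\le c_A(f_a)\le2\sigma^2. \tag{5}$$

Choose $b\in A$ to maximize $\rho=RMS(f_a,f_b)$. The largest of at most $n$ nonnegative numbers lies between their average and $n$ times their average. Hence $\sigma^2\le\rho^2\le2n\sigma^2\le n^2\sigma^2$, as $n\ge2$. So $j=\lfloor\rho/\sigma\rfloor$ lies in $[n]$, and $s=\rho/j$ satisfies $\sigma\le s\le2\sigma$.

*Step 3: the rounding.* The space $W$ of $(i_1,\dots,i_r)$ contains both $\bar x$ and $f_a$. By (4), the orthogonal projection $w$ of $\mu$ onto $W$ therefore satisfies

$$\|w-\mu\|^2\le\sigma^2/r,\qquad\|w-f_a\|\le\|\mu-f_a\|\le s .$$

Thus the coordinates of $w-f_a$ in the basis $e_1,\dots,e_m$ lie in $[-s,s]$. Rounding each to the nearest multiple of $s/(6r)$ turns $w$ into a candidate $g$ of the form (3). Since $g-w\in W$ is orthogonal to $w-\mu$,

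$$\|g-\mu\|^2=\|g-w\|^2+\|w-\mu\|^2\le9r\Big(\frac{s}{12r}\Big)^2+\frac{\sigma^2}r\le\frac{5\sigma^2}{4r}.\qquad∎$$

### 3.2. The Approximation Scheme

> **Approximation Algorithm**
>
> **Input:** $f_1,\dots,f_n$, $k$, and $0<\epsilon<1$.
>
> (1) Build $L_r$ for $r=\lceil5/(4\epsilon)\rceil$.
>
> (2) Output the cheapest nonempty set of at most $k$ members of $L_r$.

Take any solution $G^*$, and partition $[n]$ according to the nearest member of $G^*$. For each nonempty part, Lemma 2 gives a candidate that serves it at no more than $1+\epsilon$ times its cost in $G^*$. These candidates form one of the sets examined in step (2). Hence the output costs at most $(1+\epsilon)\,\mathrm{cost}(G^*)$.

For the running time, let $q=\min(r,n,\ell)$. Each $W$ has dimension at most $\min(9r,9n,3\ell)\le9q$, so $L_r$ has at most

$$N=n^{r+2}(12r+1)^{9q}$$

entries. Each entry takes $O(r^2\ell)$ time, using Gram–Schmidt on the $9r$ fragments $Ef_{i_t}$, where $E$ runs over the nine matrix units. Each set in step (2) is evaluated in $O(kn\ell)$ time. The total is

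$$O\Big(r^2\ell N+kn\ell\sum_{h=1}^k N^h/h!\Big). \tag{6}$$

This proves the following.

**Theorem 3** *For $0<\epsilon<1$, a $(1+\epsilon)$-approximation for the $k$-consensus structural fragments problem can be computed deterministically in time (6). For fixed $k$ and $\epsilon$, this is $O(\ell\,n^{k(\lceil5/(4\epsilon)\rceil+2)+1})$.*

### 3.3. Comparison With the Earlier Time Bound

For fixed $k$ and $\epsilon$, Theorem 3 already improves on (1), in which the exponent of $n$ is $8k/\epsilon+4$. For completeness, we check that (1) also holds with an absolute implied constant and for all $\epsilon>0$. We take the diameter bound $d$ to be at least 1. Some such convention is needed to read (1), because rescaling the input changes $d$ but not the problem.

For $\epsilon\ge1$, use $f_1,\dots,f_n$ as the candidate list. By (5) this gives a 2-approximation. With the pairwise distances tabulated, it takes $O(n^2\ell+kn^{k+1})$ time.

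For $\epsilon<1$, let $B=(n\lambda)^{2/\epsilon}\ge n^{8/\epsilon}\ell^{6/\epsilon}$. We claim that $r^2N\le CB$ for an absolute constant $C$. For bounded $r$, this follows from $r+2\le8/\epsilon$. For large $r$, we have $r+2\le2/\epsilon$ and $6/\epsilon\ge4.8(r-1)$. Also $n\ell\ge\max(2,q^2)$, so it is enough that

$$r^2(12r+1)^{9q}\le\max(2,q^2)^{4.8(r-1)} .$$

If $q\le r^{0.95}$, the left side is $2^{o(r)}$. Otherwise the left side is at most $r^{(9+o(1))r}$ and the right side is at least $r^{9.12(r-1)}$. The claim follows. Since $\sum_h C^h/h!\le e^C$, the time (6) is $O(kn\ell B^k)$, which is within the last term of (1). We have recovered the main theorem of [1].

**Theorem 4** *For every $\epsilon>0$, a $(1+\epsilon)$-approximation for the $k$-consensus structural fragments problem can be computed in time (1), where $d\ge1$.*

## 4. Discussions

The *$k$-closest structural fragments problem* has the objective $\max_i\min_{g\in G}MS(f_i,g)$. Li, Ng and Zhang [1, Section 4] ask whether it has a PTAS. For fixed $k$, the same candidate list provides one.

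**Proposition 5** *For fixed $k$ and $0<\epsilon<1$, a $(1+\epsilon)$-approximation for the $k$-closest structural fragments problem can be computed in $O(\ell\,n^{k(r+2)+1})$ time, where $r=\lceil12/\epsilon^2\rceil$.*

PROOF. For a nonempty $A\subseteq[n]$, let $\mu$ minimize $\max_{i\in A}RMS(f_i,\mu)$, let $\sigma$ be the minimum, and let $x_i$ be a rotated copy of $f_i$ nearest to $\mu$. No ball of radius less than $\sigma$ contains all the $x_i$. So $\mu$ is a convex combination of those $x_i$ at distance exactly $\sigma$ from it, since otherwise a small move of $\mu$ toward a hyperplane separating it from these points would give a smaller ball.

With the weights of this combination in place of the uniform average, the equality in (2) holds. Step 1 of Lemma 2 then applies unchanged. In Step 2 take $j=1$: the value $s=\max_{b\in A}RMS(f_a,f_b)$ is at least $\sigma$ by optimality, and at most $\max_{b\in A}\|x_a-x_b\|\le2\sigma$. Step 3 gives $g\in L_r$ with $\|g-\mu\|\le\sigma\sqrt{5/(4r)}\le\epsilon\sigma/3$. Thus for all $i\in A$,

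$$MS(f_i,g)\le\|x_i-g\|^2\le(1+\epsilon/3)^2\sigma^2\le(1+\epsilon)\sigma^2 .$$

Now try all sets of at most $k$ candidates, as in Section 3.2. ∎

Both schemes use very large lists and are of theoretical interest only. We have made no attempt to optimize their dependence on $\epsilon$.
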